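# Possible Winners in One-Dimensional Spatial Voting: Faster Algorithms, More Rules, and Hardness of Borda

Claude

*Autonomous unpublished manuscript*

## Abstract

We study elections in which $m$ candidates have known positions on a line and each of $n$ voters is known only to lie in an interval. Shachnai, Shavitt and Wiese showed that possible winners under a $k$-truncated scoring rule can be found in time $O(n^{3k^2+k+1}m^3)$ for constant $k$. We lower the exponent of $n$ to at most $1.19k^2+O(k)$, and to at most $2.38k+2$ when the positive scores are constants. Under the Exponential Time Hypothesis, both exponents have the best possible order of growth in $k$. We extend polynomial-time solvability to all scoring rules of *bounded width*, a class that contains the previously known tractable families.

For pure rules that give points to at most $m^{1-\varepsilon}$ candidates we obtain a dichotomy: unless FPT = W[1], the problem is in P exactly when the rule is two-valued or $k$ is bounded. Finally, we show that the problem is NP-complete under the Borda rule, which answers a question of Shachnai, Shavitt and Wiese.

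## 1 Introduction

In one-dimensional spatial voting, candidates and voters are points on an axis, and a voter ranks the candidates by their distance from her. The positions of candidates are usually public, whereas those of voters can only be estimated. Imber et al. [9] model this by giving an interval for every voter. The *possible winner* problem $\mathsf{PW}\langle1\rangle$ asks whether the voters can be placed in their intervals so that a designated candidate has the highest score, with ties allowed.

Imber et al. solved $\mathsf{PW}\langle1\rangle$ in polynomial time for three families of scoring rules:

- two-valued rules;
- weighted veto rules, in which more than half of the positions receive the top score;
- the rules $F(k,t)=(2,\dots,2,1,\dots,1,0,\dots,0)$ with $k$ twos and $t<k$ zeros.

The main theorem of Shachnai, Shavitt and Wiese [11] adds the *$k$-truncated* rules, which have exactly $k$ positive entries, for constant $k$. To our knowledge their running time is the best known, and no scoring rule was known to make the unweighted problem hard.

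Three questions remain. (1) How must the running time depend on $k$? (2) Do the tractable families have a common explanation, and is a constant $k$ necessary? (3) What is the complexity under Borda, which is left open in [11]? Table 1 summarizes our answers. There $\omega<2.38$ is the matrix multiplication exponent, ETH is the Exponential Time Hypothesis, and $\varepsilon>0$ is any constant.

| Scoring rule | Previous result | This paper |
|---|---|---|
| $k$-truncated, constant $k$ | $O(n^{3k^2+k+1}m^3)$ [11] | $n^{\omega k(k+1)/2+k+1+o(1)}m^3$ (Theorem 1); under ETH, some rules need exponent $\Omega(k^2)$ (Theorem 4) |
| The same, with constant positive entries | As above | $n^{\omega k+2+o(1)}m^3$ (Theorem 1); under ETH, exponent $\Omega(k)$ is needed unless the rule is two-valued (Theorem 4) |
| Bounded width | Special cases in P [9, 11] | In P (Theorem 2) |
| At least three values, with $k(m)\le m^{1-\varepsilon}$ non-decreasing and unbounded | Open | Not in P unless FPT = W[1]; NP-complete if $k(m)\ge m^{\varepsilon}$ (Theorem 3) |
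| Borda | Open | NP-complete (Theorem 5) |

*Table 1: Previous and new results for $\mathsf{PW}\langle1\rangle$.*

First, we give an algorithm whose exponent is smaller than that of [11] for every $k$. It scans the line and keeps one counter per candidate. Before the scan passes a candidate, the counter holds the points received so far. Afterwards it holds the points still to come. This keeps the number of states small, and subproblems can be combined by matrix multiplication. For the Eurovision vector, where $k=10$, the exponent is below 26, compared with 311 in the bound of [11]. For constant vectors such as this one, much of the gain comes simply from counting the attainable scores, which would also speed up the algorithm of [11].

Second, we define the *width* of a score vector and solve the problem in polynomial time for bounded width. The three families of [9] have width 0, and $k$-truncated vectors have width at most $k$. The newly covered rules include $(2,1,\dots,1,0)$, every rule that is constant apart from a bounded number of first and last entries, and $F(k,t)$ whenever $t-k$ is bounded above.

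Finally, we prove hardness. Our main reduction works for every $k$-truncated vector with at least three values, whatever these values are, provided $k$ and $m/k$ are large enough. It yields both the dichotomy and the lower bounds on the exponent. A separate, short reduction handles Borda.

### 1.1 Related Work

Konczak and Lang [10] introduced possible winners for votes given as partial orders. In that model, plurality and veto are tractable and all other pure scoring rules are NP-complete [2, 3, 14]. Neither that model nor the spatial one contains the other [9]. Springham et al. [12] study incomplete spatial preferences in committee elections, where the goal is to elicit enough information for proportional representation.

The algorithms for two-valued rules in [9] and for truncated rules in [11] both go through scheduling with equal-length jobs. The exchange argument in our Lemma 2 is that of Baptiste [1], which Shachnai et al. adapted to voting. Speeding up an interval dynamic program by Boolean matrix products goes back to Valiant [13]. Theorem 2 extends the comparison of outer and middle candidates used in [9]. It also uses difference constraints on prefix counts, a known device in equal-length scheduling [7].

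Shachnai et al. prove hardness for weighted voters and for general forms of their scheduling problem. Those results do not apply to unweighted $\mathsf{PW}\langle1\rangle$. Our reductions borrow two standard ideas. One is to encode a vertex by a number together with its complement (see, e.g., [6]). The other is to adjust scores with additional complete votes (see, e.g., [3]).

## 2 Preliminaries

### 2.1 Partial Spatial Voting

An instance consists of rational positions $c_1<\dots<c_m$, a designated candidate $c^*$, and a closed interval for each of $n$ voters. A *completion* places every voter in her interval. Ties in distance are broken by a fixed order of the candidates, common to all voters. We call $c^*$ a *possible winner* if in some completion no candidate has more points. Our hardness results hold for every tie-breaking order. The problem is in NP, since only the location of each voter relative to the midpoints of pairs of candidates matters.

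### 2.2 Scoring Rules

A scoring rule specifies for each $m$ a non-constant integer vector $s(1)\ge\dots\ge s(m)$, computable in time polynomial in $m$. The rule is *pure* if each vector arises from the preceding one by inserting an entry. After subtracting a constant we may assume $s(m)=0$. In running times, an arithmetic operation on scores counts as one step.

Put $\delta_r=s(r)-s(r+1)$, and call $r$ a *step* if $\delta_r>0$. A vector is $k$-truncated if its largest step is $k$. It has at least three values if and only if it has at least two steps.

For $i<j$, let $y_{ij}$ be the number of voters who prefer $c_i$ to $c_j$ in a given completion. Set $y_{ij}=0$ if $i<1$, and $y_{ij}=n$ if $j>m$.

**Lemma 1.** *The top $r$ candidates of a voter are consecutive. They include $c_i$ if and only if she prefers $c_i$ to each of $c_{i-r},c_{i+r}$ that exists. The score of $c_i$ is*
$$\sum_r\delta_r\,(y_{i,i+r}-y_{i-r,i}).\tag{1}$$

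*Proof.* If $h<i<j$, then $c_i$ is strictly closer to the voter than the farther of $c_h$ and $c_j$. This gives the first claim. Consequently the candidates ranked above $c_i$ form a block adjacent to $c_i$ on one side. The block has fewer than $r$ members exactly when it contains neither $c_{i-r}$ nor $c_{i+r}$. It never contains both, so $y_{i,i+r}-y_{i-r,i}$ voters have $c_i$ in their top $r$. Now use $s(p)=\sum_{r\ge p}\delta_r$. ∎

Thus a voter who crosses the midpoint of $c_i<c_j$ from left to right transfers $\delta_{j-i}$ points from $c_i$ to $c_j$. The points she gives to $c_i$ are non-decreasing until she reaches $c_i$, and non-increasing afterwards.

### 2.3 Complexity Assumptions

CLIQUE asks whether a graph on $\nu$ vertices has a clique of size $K$. It is NP-complete, and W[1]-complete for the parameter $K$ [5].

ETH implies that there is a $\beta>0$ such that, for every sufficiently large constant $K$, CLIQUE has no algorithm with running time $O(\nu^{\beta K})$. This follows from the standard reduction that turns 3-coloring on $N$ vertices into CLIQUE with $\nu\le K3^{\lceil N/K\rceil}$; see [4] and [5, Chapter 14].

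## 3 Algorithms for $\mathsf{PW}\langle1\rangle$

We first show how to search all completions with Boolean matrix products. We then choose the matrices for truncated rules, and finally extend the method to rules of bounded width.

### 3.1 Placing Voters by Matrix Products

A finite set of cut points divides the line into *cells*, namely the cut points and the open intervals they leave. Number the cells $1,\dots,L$ from left to right. Voter $j$ can be placed in a range of cells $\ell_j,\dots,u_j$. We write $x_t$ for the number of voters placed in cell $t$.

Suppose each cell $t$ has a set $Q_t$ of at most $Q$ states. Let $A_t$ be a Boolean $Q_t\times Q_t$ matrix and $B_t$ a Boolean $Q_t\times Q_{t+1}$ matrix. Define
$$\Pi_{t,t'}(x)=A_t^{x_t}B_tA_{t+1}^{x_{t+1}}\cdots B_{t'-1}A_{t'}^{x_{t'}}.$$

**Lemma 2.** *The entrywise OR of $\Pi_{1,L}(x)$ over all completions can be computed in time $nL^3Q^{\omega+o(1)}$.*

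*Proof.* Sort the voters so that $u_1\le\dots\le u_n$. Let $U_j(t,t')$ be the set of voters $h\le j$ with $t\le\ell_h\le t'$. Let $D_j(t,t')$ be the OR of $\Pi_{t,t'}(x)$ over all placements of $U_j(t,t')$ that respect the voters' ranges and use only cells $t,\dots,t'$. We need $D_n(1,L)$.

We have $D_0(t,t')=B_t\cdots B_{t'-1}$. If $\ell_j\notin[t,t']$, then $D_j(t,t')=D_{j-1}(t,t')$. Otherwise we claim that
$$D_j(t,t')=\bigvee_{\tau=\ell_j}^{\min(u_j,t')}D_{j-1}(t,\tau)\,A_\tau\,B_\tau\,D_{j-1}(\tau+1,t'),$$
where the last two factors are omitted for $\tau=t'$.

Each term on the right describes valid placements with voter $j$ in cell $\tau$. Conversely, fix a valid placement. Among all placements with the same numbers $x$, take one in which the cell $\tau$ of voter $j$ is largest. Suppose a voter $h<j$ with $\ell_h\le\tau$ is in a cell $\tau'>\tau$. Then $\tau'\le u_h\le u_j$, so we can swap $h$ and $j$, a contradiction. Hence $U_{j-1}(t,\tau)$ lies in cells $t,\dots,\tau$. The remaining voters form $U_{j-1}(\tau+1,t')$ and necessarily lie in later cells. This proves the claim.

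The recurrence uses $O(nL^3)$ matrix products. ∎

### 3.2 Truncated Rules

Let $s$ be $k$-truncated. Cut at the midpoints of all pairs $c_i,c_j$ with $0<j-i\le k$, and at one point to the right of $c_m$. Then $L=O(km)$. By Lemma 1, all positions in cell $t$ give $c_i$ the same number $\sigma_t(i)$ of points. Let $h_i<L$ be the cell containing $c_i$.

Let $\Sigma(v)$ be the set of sums of at most $n$ entries of $s$, repetitions allowed, each of which is at most $v$. Define
$$Q_t=\prod_{i=1}^m\Sigma(\sigma_t(i)).$$
We have $\Sigma(0)=\{0\}$ and $|\Sigma(s(p))|\le(n+1)^{k-p+1}$ for $p\le k$. Therefore
$$|Q_t|\le\min\left\{(n+1)^{k(k+1)/2},\ (n\,s(1)+1)^k\right\}.\tag{2}$$

Suppose each candidate $c_i$ has an interval $I_i$ of permitted scores. The matrices have the following nonzero entries.

- $A_t(q,q')=1$ if $q'_i=q_i+\sigma_t(i)$ for all $i$ with $t\le h_i$, and $q'_i=q_i-\sigma_t(i)$ for all $i$ with $t>h_i$.
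- $B_t(q,q')=1$ if $q'_i=q_i$ for all $i$ with $h_i\ne t$, and $q_i+q'_i\in I_i$ for all $i$ with $h_i=t$.

**Lemma 3.** *The $(\mathbf 0,\mathbf 0)$ entry of $\Pi_{1,L}(x)$ is 1 if and only if the score of every $c_i$ lies in $I_i$.*

*Proof.* The entry is 1 exactly when some sequence of transitions leads from $\mathbf 0$ to $\mathbf 0$. In such a sequence, coordinate $i$ is determined. Up to the end of cell $h_i$, it equals the points given to $c_i$ by the voters already scanned. Afterwards, since it ends at 0, it equals the points given by the voters not yet scanned. So $B_{h_i}$ tests precisely whether the score of $c_i$ lies in $I_i$.

It remains to check that these values always form a state. In a cell $t\le h_i$, every voter already scanned gives $c_i$ at most $\sigma_t(i)$ points. In a cell $t>h_i$, the same holds for every voter not yet scanned. In both cases the value lies in $\Sigma(\sigma_t(i))$. ∎

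**Theorem 1.** *For constant $k$, $\mathsf{PW}\langle1\rangle$ under any $k$-truncated rule can be solved in time $n^{\omega k(k+1)/2+k+1+o(1)}m^3$. If the entries are bounded by a constant, the time is $n^{\omega k+2+o(1)}m^3$.*

*Proof.* Try every score $M\in\Sigma(s(1))$ for $c^*$. There are at most $\min\{(n+1)^k,\ n\,s(1)+1\}$ choices. Permit only the score $M$ for $c^*$, and the scores in $[0,M]$ for the other candidates. A state has at most $k$ nonzero coordinates, so each matrix entry takes constant time. Now apply Lemmas 2 and 3 with the bound (2). ∎

### 3.3 Rules of Bounded Width

**Definition 1.** Let $a$ be the smallest step of $s$, that is, the number of entries equal to $s(1)$. The *width* of $s$ is the least integer $w\ge0$ such that every step $r>a$ satisfies $r\le w$ or $r>m-a-w$.

Two-valued and weighted veto vectors have width 0. The width of $F(k,t)$ is at most $\max\{0,t-k+1\}$. A vector that is constant apart from its first $k$ and last $t$ entries has width at most $\max\{k,t\}$.

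**Theorem 2.** *For score vectors of width $w$, $\mathsf{PW}\langle1\rangle$ can be solved in time $(n+1)^{O(w^2+1)}m^{O(1)}$. In particular, it is in P for every scoring rule of bounded width.*

*Proof.* Cut at all midpoints and at one point to the right of $c_m$. If $2a>m$, then by Lemma 1 every voter gives $s(1)$ points to $c_a$. In that case $c^*$ is a possible winner if and only if every voter can give it $s(1)$ points, which is easy to test. So assume $2a\le m$.

Call $c_a,\dots,c_{m-a+1}$ *central*. A block of at least $a$ consecutive candidates that contains some $c_i$ with $i<a$ also contains $c_a$. Hence no voter gives such a $c_i$ more points than $c_a$. The symmetric statement holds on the right, so only central rivals matter.

If $c^*$ lies to the left of $c_a$, it wins exactly when $c_a$ wins and every voter gives the two equal points. We then forbid the cells in which their points differ, and replace $c^*$ by $c_a$. The right side is symmetric. We may thus assume that $c^*$ is central and that some cells are forbidden.

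Call a step $r$ *long* if $r>\max\{a,w\}$. For a long step $r$, at most $\max\{0,m-a-r+1\}\le w$ central indices $i$ satisfy $i+r\le m$, and equally many satisfy $i-r\ge1$. So, over all central candidates, the long steps in (1) involve at most $2(1+\dots+w)=w(w+1)$ non-constant quantities $y_{ij}$. Each of them is a prefix count $Y_t=x_1+\dots+x_t$.

Try all values of these prefix counts. Let $s'$ be the vector obtained by setting $\delta_r=0$ for all long steps, and try all scores of $c^*$ under $s'$. There are $(n+1)^{O(w^2+1)}$ combinations. Each leaves an exact $s'$-score for $c^*$ and an upper bound on the $s'$-score of every other central candidate. We test these conditions in one of two ways.

*Case $a<w$.* The vector $s'$ has at most $w$ positive entries. Use the matrices of Section 3.2 for $s'$ on the present cells, with $A_t=0$ for forbidden cells. Add a coordinate that counts the scanned voters from 0 to $n$, and let the matrices $B_t$ check the prescribed prefix counts. Lemma 2 gives the claimed time.

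*Case $a\ge w$.* The only step of $s'$ is $a$. After division by $\delta_a$ and rounding, each score condition bounds a difference of two prefix counts by integers. The prescribed counts, the forbidden cells, and the conditions $0=Y_0\le\dots\le Y_L=n$ have the same form. By Hall's theorem, the counts come from a completion if and only if, for all $t\le t'$,
$$Y_{t'}-Y_{t-1}\ge|\{j: t\le\ell_j,\ u_j\le t'\}|.$$
This is a system of integer difference constraints, which the Bellman–Ford algorithm solves in polynomial time. ∎

## 4 Hardness for Truncated Rules

This section shows that the dependence on $k$ cannot be avoided. We first express certain flow problems as elections. We then build gadgets that store and compare integers, and use them to encode CLIQUE.

Throughout, $s$ is $k$-truncated with $k\ge6$, and we refer to candidates by their indices.

### 4.1 From Flows to Elections

Place candidate $i$ at $c_i=i+i^2/(5m^2)$. The midpoint of a pair $e=(i,j)$ with $i<j$ is
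$$\frac{i+j}{2}+\frac{(i+j)^2+(j-i)^2}{20m^2},$$
and the second term lies in $(0,1/5)$. So all midpoints are distinct. They are ordered first by the *sum* $i+j$ and then by the *length* $j-i$, and we order pairs in the same way. Let $e^-$ and $e^+$ be the points at distance $1/(40m^2)$ to the left and right of the midpoint. The intervals $[e^-,e^+]$ are pairwise disjoint.

An *arc* is a pair $(i,j)$ of length at most $k$ with $k+2\le i+j\le2m-k$. Its *tail* is $i$ and its *head* is $j$. Any $k$ consecutive arcs contain each length once, and $(i+1,j+1)$ comes $k$ places after $(i,j)$. A *track* consists of all arcs of one length $r$ whose endpoints lie in one residue class modulo $r$. Candidate $i$ is *inner* if $k<i\le m-k$. For inner $i$, both $(i-r,i)$ and $(i,i+r)$ are arcs for all $r\le k$.

**Definition 2.** Let $H$ be a positive integer. In a *network*, every arc is *free*, *pinned* to an integer in $[-H,H]$, or a *port*. The ports are paired into *chords*. A chord has a left port $e$, a later right port $f$, and an integer $b$ with $|b|\le2H$. A *flow* assigns an integer $z_e\in[-H,H]$ to each arc, agrees with the pinned values, and satisfies $z_e\ge z_f-b$ for every chord.

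The *excess* of candidate $i$ is
$$\mathrm{ex}(i)=\sum_r\delta_r\left(z_{(i-r,i)}-z_{(i,i+r)}\right),$$
where the sum ranges over the $r$ for which both pairs are arcs.

The election of a network has $c^*=c_{k+1}$ and the following voters.

- An arc $e$ pinned to $z$ has $H-z$ voters fixed at $e^-$ and $H+z$ voters fixed at $e^+$.
- A free arc $e$ has $2H$ voters with interval $[e^-,e^+]$.
- A chord has $2H-b$ voters with interval $[e^+,f^-]$ and $2H+b$ voters with interval $[e^-,f^+]$.

A completion is *standard* if, for every arc $e$, exactly $2H$ voters of that arc or of its chord are at $e^-$ or $e^+$. Write their numbers as $H-z_e$ and $H+z_e$. For a chord, $2H+z_e-z_f$ voters are then at $e^+$ or $f^-$, and the only restriction is that this number be at least $2H-b$. So the vectors $z$ arising from standard completions are exactly the flows.

**Lemma 4.** *Let $M=2Hk\sum_r r\delta_r$. In a standard completion, candidate $i$ has at most $M+\mathrm{ex}(i)$ points. Equality holds if $i$ is inner.*

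*Proof.* If $(i-r,i)$ and $(i,i+r)$ are both arcs, then $kr-1$ arcs lie strictly between them. Hence
$$y_{i,i+r}-y_{i-r,i}=2Hkr+z_{(i-r,i)}-z_{(i,i+r)}.$$
Otherwise, extend the order to all integer pairs of length $1,\dots,k$. A pair with tail below 1 precedes all arcs, and a pair with head above $m$ follows all arcs. So $y_{i,i+r}-y_{i-r,i}$ counts only voters at arcs from $(i-r,i)$ to $(i,i+r)$ inclusive. This range has $kr+1$ pairs, of which at most $kr$ are arcs. The count is therefore at most $2Hkr$. Now apply (1). ∎

The voters of a chord could also stand far from its ports. To prevent this, we surround the ports with candidates who cannot afford another point. Call a candidate *idle* if all its arcs are pinned and any two of them with equal length have equal values.

For a left port $e=(i,j)$, let $e'$ be the first later arc whose length is a step and whose head is not $j$. Let $e''$ be the first later arc of length $k$. The *guards* of $e$ are the heads of $e'$ and $e''$, together with those of $i+1,i+2$ that are smaller than $j$. The *anchor* of $e$ is $j$. For a right port $f$, define $f'$, $f''$, the guards and the anchor by reflection. Thus earlier arcs replace later ones, and tails replace heads.

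The arc $e''$ is at most $k$ places after $e$, so its sum is at most $i+j+2$. Its head exceeds $j$, because $(j-k,j)$ is not later than $e$. Hence $e'$ is not later than $e''$, and the heads of both lie in $(i,\ j+(k+1)/2]$. We record the consequences, which hold for right ports as well.

> A port has at most four guards. None is an endpoint of the port, and each is at distance less than $k$ from the anchor. Their displacements from the anchor depend only on the length and the side of the port.

Divide the candidates, starting from the left, into *slots* of $6k$ consecutive candidates, ignoring any remainder.

**Definition 3.** A network is *guarded* if the following hold.

1. The two ports of each chord lie in the middle thirds of two consecutive slots.
2. The first slot has no port, and no slot has two.
3. All guards and $c^*$ are idle, and so is at least one of any three consecutive candidates.

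**Lemma 5.** *Consider a guarded network. If some flow has $\mathrm{ex}(i)\le0$ for all $i$, then $c^*$ is a possible winner. If $c^*$ is a possible winner, then some flow has $\mathrm{ex}(i)\le0$ for all inner $i$.*

*Proof.* The first claim follows from Lemma 4. For the second, it suffices to turn a winning completion into a standard winning completion. Voters of free arcs can be moved to the ends of their intervals without changing their rankings.

The voters of a chord give points only within its two slots. The voters outside chords give an idle candidate the same points in every completion. In particular, $c^*$ always has $M$ points.

Fix a chord with ports $e,f$, and an idle inner candidate $u$ in its slots. Let $\sigma_e(u)$ be the points that $u$ receives from a voter at $e^-$ or $e^+$; the two amounts are equal. Define $\sigma_f(u)$ likewise. In a standard completion $u$ has exactly $M$ points. So in the winning completion,
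$$\text{the chord's voters give $u$ at most }2H\big(\sigma_e(u)+\sigma_f(u)\big)\text{ points.}\tag{3}$$

Let $h$ be the head of $e''$ and $h'$ the tail of $f''$, so that $h<h'$. The top $k$ candidates at $e^+$ are $h-k,\dots,h-1$. At $f^-$ they are $h'+1,\dots,h'+k$. We locate the chord's voters in three steps.

*No voter is between $e''$ and $f''$.* The top $k$ of such a voter contain $h$, contain $h'$, or lie between the two. In each case they include an idle $u\in[h,h']$. But $\sigma_e(u)=\sigma_f(u)=0$, which contradicts (3).

*Exactly $2H$ voters are before $e''$.* Choose an idle $u\in\{h-3,h-2,h-1\}$. Then $\sigma_e(u)>0=\sigma_f(u)$. An arc with tail $u$ has sum at least $2h-5>2h-k$, so it comes after $e''$. Every voter of the chord before $e''$ therefore gives $u$ at least $\sigma_e(u)$ points. By (3), there are at most $2H$ of them. By reflection, at most $2H$ are after $f''$. The chord has $4H$ voters, so both bounds are attained.

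*All these voters are before $e'$.* Let $u$ be the head of $e'$. It is idle, and $\sigma_f(u)=0$ because $u\le h$. The first arc with tail $u$ is $(u,u+1)$. It comes $k$ places after $(u-1,u)$, which is not earlier than $e'$, so it comes after $e''$. Hence each of the $2H$ voters gives $u$ at least $\sigma_e(u)$ points, and strictly more if she is past $e'$. By (3), none is past $e'$.

Now move those of the $2H$ voters who are before $e$ to $e^-$, and the others to $e^+$. An arc strictly between $e$ and $e'$ whose length is a step has the same head as $e$ and a sum larger by at most 2. Its tail is therefore a guard, so only guards gain points. Treat $f$ symmetrically, and do the same for all chords.

The result is standard, so every guard has exactly $M$ points. No other candidate has gained, and $c^*$ still wins. ∎

### 4.2 Registers and Gadgets

Assume that $s$ has a step $a<k$, and fix an integer $\nu\ge2$.

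A *register* is a track of length $k$. Its *value* on an arc is the flow minus an *offset*. The offset starts at 0, and gadgets may raise it at specified candidates. Arcs with tail in the first slot are pinned to 0. Except where a gadget says otherwise, the remaining register arcs are free and all other arcs are pinned to 0.

Suppose a register has value $x$ just before a candidate on its track and $x'$ just after. If no gadget acts there, the excess is $\delta_k(x-x')$. So non-positive excess means that the value does not decrease.

Each gadget receives the next two unused slots, starting with the second slot, and uses arcs in their middle thirds. To *read* a register is to make one of its arcs a port. There are four gadgets.

- **Set $X=\alpha$.** Pin an arc of $X$ so that its value is $\alpha$.
- **Compare $X\ge Y$.** Join a read of $X$ to a later read of $Y$ by a chord, choosing $b$ to cancel the offsets.
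- **Reset $X$.** Raise the offset of $X$ by $\nu$ at one candidate. The value may drop by up to $\nu$ there.
- **Valve on $X$.** This gadget lets $X$ drop unless another register $Y$ closes it, as follows.

Put $\kappa=0$ if $\delta_a\ge\delta_k$, and $\kappa=1$ otherwise. Choose a candidate $j$ on the track of $X$, and raise the offset of $X$ by $\kappa$ at $j$. Let $\pi$ be the value to which the length-$a$ track through $j$ has been pinned so far. One of its arcs becomes a port, and its later arcs are pinned to $\pi+1-\kappa$ until the next valve that uses this track.

- In a valve *closed by $Y\ge1$*, the arc $(j-a,j)$ is a left port. Write its flow as $\pi+g$. A chord to a read of $Y$ enforces $g\ge Y$.
- In a valve *closed by $Y\le0$*, the arc $(j,j+a)$ is a right port. Write its flow as $\pi+1-\kappa-g$. A chord from a read of $Y$ enforces $g\ge1-Y$.

**Lemma 6.** *Let $x,x'$ be the values of $X$ before and after $j$. If the closing condition holds at the read of $Y$ and $\mathrm{ex}(j)\le0$, then $x'\ge x$.*

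*Conversely, let $Y\in\{0,1\}$ at the read. Suppose that $x'\ge x$ if the valve is closed, and $x'\ge x-1$ if it is open. Then some $g\in\{0,1\}$ satisfies the chord and gives both endpoints of the length-$a$ port non-positive excess.*

*Proof.* In both variants, the endpoint other than $j$ has excess $-\delta_ag$, and
$$\mathrm{ex}(j)=\delta_a(g-1+\kappa)+\delta_k(x-x'-\kappa).$$
A closed valve has $g\ge1$. Then $\mathrm{ex}(j)\le0$ gives $x-x'\le0$ if $\kappa=0$, and $x-x'<1$ if $\kappa=1$. Values are integers, so $x'\ge x$ in both cases.

For the converse, take $g=1$ if the valve is closed and $g=0$ otherwise. Then $x-x'\le1-g$, so
$$\mathrm{ex}(j)\le(\delta_a-\delta_k)(g-1+\kappa)\le0$$
by the choice of $\kappa$. ∎

It remains to place the registers so that the gadgets do not interfere. Let $\Delta$ consist of $0,1,2,a$, the guard displacements of left and right ports of lengths $a$ and $k$, and the negatives of all these numbers. Then $|\Delta|\le39$. Choose the residues of the registers so that no two differ by an element of $\Delta$ modulo $k$. A greedy choice provides at least $k/39$ registers.

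Every anchor lies on a register. Hence no guard lies on a register, and neither does the other endpoint of a length-$a$ port. These endpoints and the candidates on registers are the only candidates that can fail to be idle. A guard lies in the slot of its port and is not an endpoint of it, so all guards are idle. Among three consecutive candidates, at most one lies on a register and at most one is such an endpoint. The network is therefore guarded, and the excesses are as computed above.

### 4.3 Reduction from CLIQUE

**Lemma 7.** *There is a constant $C$ with the following property. Let $G$ be a graph on $\{1,\dots,\nu\}$ and let $2\le K\le\nu$. Let $s$ be a $k$-truncated vector with at least three values, where $k\ge140K$ and $m\ge Ck\nu^5$. Given $G$, $K$ and $s$, we can construct in polynomial time an election with $m$ candidates and at most $m^4$ voters in which $c^*$ is a possible winner if and only if $G$ has a clique of size $K$.*

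*Proof.* We use registers $X_p,\bar X_p$ for $1\le p\le K$, and three more registers $Y,Z,W$. They are available because $39(2K+3)\le140K$.

For $0\le\alpha\le\nu$, let $\mathrm{Check}(X,\alpha)$ be the following sequence of gadgets.

1. Reset $Z$, and set $Z=\alpha$.
2. Apply $\nu$ valves on $Z$, closed by $Y\ge1$.
3. Compare $X\ge Z$, and then $Z\ge X$.
4. Apply $\nu$ more such valves, and set $Z=\alpha$.

An ordered pair $(v,v')$ of vertices is *admissible* for $(p,p')$ if either $p\ne p'$ and the vertices are adjacent, or $p=p'$ and $v=v'$. The *round* $(p,p')$ is the following sequence.

1. Set $W=1$.
2. For each admissible $(v,v')$: reset $Y$, apply a valve on $W$ closed by $Y\le0$, and then perform $\mathrm{Check}(X_p,v)$, $\mathrm{Check}(\bar X_p,\nu-v)$, $\mathrm{Check}(X_{p'},v')$ and $\mathrm{Check}(\bar X_{p'},\nu-v')$.
3. Set $W=0$.

The network consists of the rounds $(1,1),\dots,(K,K)$, then all rounds $(p,p')$ with $p<p'$, and then the rounds $(K,K),\dots,(1,1)$.

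It has $S=O(K^2\nu^3)=O(\nu^5)$ gadgets, so its $2S+1$ slots fit when $C$ is large enough. The choice $H=\nu(S+1)$ accommodates all offsets, pinned values and chords. We have $2H<m^2$, and there are at most $2Hkm\le m^4$ voters.

*From a clique to a winning completion.* Let $v_1,\dots,v_K$ be a clique. After the first slot, keep $X_p=v_p$ and $\bar X_p=\nu-v_p$. In round $(p,p')$, let $Y=1$ for the pair $(v_p,v_{p'})$ and $Y=0$ for all other pairs.

For the chosen pair, $W$ drops from 1 to 0 at its valve, and $Z$ stays at $\alpha$ in each check. For any other pair, the valves on $Z$ are open. So in each check $Z$ can descend to 0, rise to the value of the checked register, descend to 0 again, and rise to $\alpha$. By Lemma 6 all excesses are non-positive, and Lemma 5 shows that $c^*$ is a possible winner.

*From a winning completion to a clique.* Take the flow provided by Lemma 5. In every round, $W$ must drop at some valve. We say that the round *selects* the pair $(v,v')$ of one such valve. By Lemma 6, $Y\ge1$ at that valve, and this persists through the four checks that follow. In each of them, $Z$ is non-decreasing from $\alpha$ to $\alpha$ and hence constant. So the checked register is at least $\alpha$ at its first read and at most $\alpha$ at its second.

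The registers $X_p,\bar X_p$ never decrease at inner candidates. For later use, we finish the proof using only a weaker property:

> (∗) At an inner candidate, $X_p$ or $\bar X_p$ can decrease only if some $X_{p'}$ or $\bar X_{p'}$ with $p'<p$ changes there.

We prove two statements by induction on $p$. All rounds involving $p$ select the same vertex $v_p$ for it, and $X_p,\bar X_p$ do not change in the slots strictly between the two rounds $(p,p)$.

By (∗) and the induction hypothesis, $X_p$ and $\bar X_p$ are non-decreasing from the first round $(p,p)$ through the second. All rounds involving $p$ lie in this range. A round that selects $v$ for $p$ therefore has a read with $X_p=v$ and a read with $\bar X_p=\nu-v$. So the selected vertices form a sequence that is both non-decreasing and non-increasing. They are all equal, and both registers are constant between their reads in the first and last of these rounds. This completes the induction.

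Round $(p,p')$ selects adjacent vertices for $p<p'$, so $v_1,\dots,v_K$ is a clique. ∎

### 4.4 A Dichotomy and Lower Bounds on the Exponent

**Theorem 3.** *Let $\varepsilon>0$, and consider a rule whose vectors are $k(m)$-truncated for a non-decreasing function $k$. Suppose that, for all large $m$, the vector has at least three values and $k(m)\le m^{1-\varepsilon}$.*

1. *If $k$ is unbounded, then $\mathsf{PW}\langle1\rangle$ is not in P unless FPT = W[1].*
2. *If $k(m)\ge m^\varepsilon$ for all large $m$, then $\mathsf{PW}\langle1\rangle$ is NP-complete.*

*Proof.* Let the assumptions hold for $m\ge m_0$. Given an instance of CLIQUE, take the least $m\ge\max\{m_0,(C\nu^5)^{1/\varepsilon}\}$ with $k(m)\ge140K$. Then $m\ge k(m)m^\varepsilon\ge Ck(m)\nu^5$, so Lemma 7 applies.

In the first case, $m\le f(K)+\nu^{O(1)}$, where $f(K)$ is the least $m$ with $k(m)\ge140K$. The function $f$ is computable, so a polynomial-time algorithm would put CLIQUE in FPT. In the second case, $m$ is polynomial in $\nu$. ∎

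For a pure rule, both $k(m)$ and the number of distinct values are non-decreasing in $m$. Theorems 2 and 3 therefore give a classification.

**Corollary 1.** *Assume FPT ≠ W[1], and let $\varepsilon>0$. For a pure rule with $k(m)\le m^{1-\varepsilon}$ for all large $m$, the following are equivalent: $\mathsf{PW}\langle1\rangle$ is in P; the rule has bounded width; the rule is two-valued or $k$ is bounded.*

We now show that both exponents in Theorem 1 have the right order of growth. For the quadratic bound we place registers on tracks of many different lengths.

**Theorem 4.** *Assume ETH. There is a $\gamma>0$ such that the following hold for all sufficiently large constants $k$.*

1. *For every $k$-truncated rule with at least three values whose positive entries do not depend on $m$, $\mathsf{PW}\langle1\rangle$ cannot be solved in time $O((nm)^{\gamma k})$.*
2. *If $80$ divides $k$, then for the $k$-truncated rule with $\delta_r=m^{2(k-r)}$ for $r\le k$, $\mathsf{PW}\langle1\rangle$ cannot be solved in time $O((nm)^{\gamma k^2})$.*

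*Proof.* For the first part, apply Lemma 7 with $K=\lfloor k/140\rfloor$ and $m=\Theta(\nu^5)$. Then $nm=O(\nu^{25})$, and the exponent of the construction time does not depend on $k$. The claim follows from the lower bound in Section 2.3.

For the second part, let $k=80t$. It suffices to carry out the same construction with $K=\binom t2$. Take $a=1$, and let $Y,Z,W$ be the tracks of length $k$ with residues $5,10,15$.

For each $0\le i<t$, there are $2i+1$ tracks of length $40(2i+1)$ whose endpoints are multiples of 40. Use them for $i$ pairs $X_p,\bar X_p$. This gives $\binom t2$ pairs, which we number in non-decreasing order of length. These registers are only read, and their offsets stay 0.

We check that the network is guarded. Every $r\le k$ is a step, and the order of the arcs gives the following guard displacements.

| Length of the port | Left port | Right port |
|---|---|---|
| $1$ | $1,\ k/2$ | $-k/2$ |
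| $k$ | $1,\ 1-k/2,\ 1-k,\ 2-k$ | $1,\ -1,\ k-1,\ k-2$ |
| $r=40(2i+1)$ | $1,\ (k-r)/2,\ 1-r,\ 2-r$ | $1,\ -1-(k-r)/2,\ r-1,\ r-2$ |

In the first two rows, the anchor lies on $Y$, $Z$ or $W$. The displacements are nonzero modulo $k$, and congruent to $0$, $\pm1$ or $\pm2$ modulo 40. In the last row, the guards are congruent to $\pm1$, $\pm2$, $19$ or $20$ modulo 40. So no guard lies on a register, and neither does the other endpoint of a length-1 port. Candidates on registers are at least 5 apart. As in Section 4.2, the network is guarded.

The registers $Y,Z,W$ behave as before, and a clique gives a flow with non-positive excess as before. For the converse we verify (∗). At an inner multiple of 40, only the registers $X_p,\bar X_p$ contribute to the excess, and those passing through it have distinct lengths. Each changes by at most $2H\le m^2-1$. Since $\delta_r=m^{2(k-r)}$, the shortest register that changes determines the sign of the excess, and so it must increase. Thus a register can decrease only where a shorter one changes. This is (∗), and the proof of Lemma 7 applies. ∎

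## 5 $\mathsf{PW}\langle1\rangle$ with the Borda Rule

The Borda vector $(m-1,\dots,1,0)$ has $k=m-1$, so Section 4 does not cover it. Here every crossing of a midpoint transfers exactly one point. We first show that two distant candidates let us adjust all scores freely.

Place $q\ge2$ *core* candidates at $c_i=i+i^2/(5q^2)$, and two more candidates at $d_L=-10q$ and $d_R=10q$. For core pairs we use the notation of Section 4.1, with $q$ in place of $m$.

**Lemma 8.** *For every core candidate $c_i$ there are two voter positions that together give $q+3$ Borda points to $c_i$, $q+2$ points to every other core candidate, and at most $q$ points to each of $d_L,d_R$.*

*Proof.* Put one voter just to the right of the midpoint of $d_L$ and $c_i$, and the other just to the left of the midpoint of $c_i$ and $d_R$. Their rankings are
$$(c_1,\dots,c_i,d_L,c_{i+1},\dots,c_q,d_R)\quad\text{and}\quad(c_q,\dots,c_i,d_R,c_{i-1},\dots,c_1,d_L).$$
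The first gives $c_j$ exactly $q+1-j$ points, plus one if $j\le i$. The second gives it $j$ points, plus one if $j\ge i$. The totals of $d_L$ and $d_R$ are $q+1-i$ and $i$. ∎

**Theorem 5.** *$\mathsf{PW}\langle1\rangle$ is NP-complete under the Borda rule. For every $\varepsilon>0$, the same holds for the truncated Borda rule $(k,k-1,\dots,1,0,\dots,0)$ if $k=k(m)\ge m^\varepsilon$ for all large $m$.*

*Proof.* We reduce from 3-SAT. The core consists of $c^*$, one candidate per clause, and a block of $2t$ consecutive candidates for each variable with $t\ge1$ occurrences.

Split such a block into nested pairs $e_1,\dots,e_t$, from the innermost to the outermost. They have the same sum and lengths $1,3,\dots,2t-1$, so their midpoints are consecutive. Assign the first pairs to the negative occurrences of the variable, and the remaining pairs to the positive ones. The *representative* of an occurrence is the head of its pair if the occurrence is negative, and the tail if it is positive.

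We introduce two kinds of voters.

- Each variable has a voter with interval $[e_1^-,e_t^+]$.
- Each occurrence has a voter with interval $[f^-,f^+]$, where $f$ is the pair formed by its representative and its clause candidate.

These voters rank $d_L$ and $d_R$ last. Each midpoint inside a voter's interval accounts for one *contested* point. It goes to the head of the pair if she has crossed the midpoint, and to the tail otherwise. The score of core candidate $c_i$ is a known constant $\beta_i$ plus the contested points it receives.

Set the *capacity* $b_i$ to 0 for $c^*$, to 1 for block candidates, and to 2 for clause candidates. Let $\Gamma=\max_i(\beta_i+b_i)$. For each $i$, add $\Gamma-\beta_i-b_i$ copies of the two fixed voters from Lemma 8. This adds polynomially many voters. Now $d_L$ and $d_R$ always lose to $c^*$, and $c^*$ wins if and only if no core candidate receives more contested points than its capacity.

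Suppose the formula has a satisfying assignment. Put the voter of each true variable at $e_t^+$, and that of each false variable at $e_1^-$. Then the representatives of true literals receive no contested point from these voters. In every clause, let the voter of one true occurrence give her point to the representative. Let the other two give theirs to the clause candidate. All capacities are respected.

Conversely, suppose all capacities are respected. In every clause, some occurrence voter gives her point to the representative, which therefore receives no contested point from its variable voter. Select one such occurrence per clause. The variable voter has crossed the pair of a selected positive occurrence, and has not crossed the pair of a selected negative one. Negative pairs precede positive pairs, so no variable is selected with both signs. Making the selected literals true satisfies the formula.

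For truncated Borda, choose $m$ polynomial in $q$ with $k(m)\ge q+2$. Add $m-q-2$ candidates so far to the right that every voter ranks them last. They cannot beat $c^*$, and the first $q+2$ entries of the vector differ from the Borda vector by a constant. ∎

## 6 Conclusion

We gave a faster algorithm for truncated rules and extended tractability to all rules of bounded width. Assuming FPT ≠ W[1], bounded width is also necessary among pure rules that give points to at most $m^{1-\varepsilon}$ candidates. Under ETH, the worst-case exponent for $k$-truncated rules is $\Theta(k^2)$ for $k$ divisible by 80, and it is $\Theta(k)$ for constant vectors with at least three values. The best constants in these exponents remain open.

Our classification does not cover all rules with more than $m^{1-\varepsilon}$ positive entries. Natural remaining cases are the harmonic rule and $F(k,t)$ with growing $t-k$. Shachnai et al. also point to a connection with Borda manipulation in single-peaked elections [8]. Our reduction confines different voters to different intervals, so we draw no conclusion about that problem.
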